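# A short proof of the existence of optimal impulsive portfolio strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Palczewski and Stettner studied discounted portfolio optimization with consumption in a Feller market where every transaction carries a fixed fee. We give a short proof, under exactly their assumptions (a non-decreasing asset and moment bounds on wealth and rewards), that the value function solves the Bellman equation and that an optimal Markovian impulsive strategy exists. Bounded and unbounded rewards are handled together, by one estimate and one increasing sequence of functions. Their remaining assertion, continuity of the value function, is false as stated, as two examples show. We prove that the value function is upper semicontinuous, and that it is continuous whenever the switching operator preserves continuity.

**Keywords:** Feller process, impulsive control, optimal stopping, Bellman equation, transaction costs

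## 1. Introduction

Let $Z(t)=(S(t),X(t))$ be a time homogeneous càdlàg Markov process with respect to a filtration $(\mathcal F_t)$, right continuous and completed as usual. Its components are the prices $S(t)\in(0,\infty)^d$ and the economic factors $X(t)\in\mathbb R^m$. We assume that $Z$ is Feller: its semigroup preserves the space $C_0$ of continuous functions vanishing at infinity. A state is a point
$$y=(\eta,z)=(\eta,s,x)\in E=[0,\infty)^d\times(0,\infty)^d\times\mathbb R^m,$$
where $\eta$ lists the numbers of shares held.

A strategy $\Pi\in\mathcal A(y)$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ and of $\mathcal F_{\tau_k}$-measurable portfolios $N_k\in[0,\infty)^d$ and consumptions $C_k\ge0$, such that $N_0=\eta$ and, on $\{\tau_k<\infty\}$,
$$C_k=(N_{k-1}-N_k)\cdot S(\tau_k)-c\big(N_{k-1},N_k,S(\tau_k)\big),\qquad k\ge1.\tag{1}$$
The cost is $c=K+\tilde c$, where $K>0$ and $\tilde c\ge0$ is continuous. For some $\beta>0$ and all $\gamma\in[0,\infty)^d$, $r\ge1$, it satisfies

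i) $\tilde c(\eta_0,\eta_1+\gamma,s)\le\tilde c(\eta_0,\eta_1,s)+\beta\,\gamma\cdot s$,

ii) $\tilde c(\eta_0+\gamma,\eta_1+\gamma,s)\le\tilde c(\eta_0,\eta_1,s)$,

iii) $\tilde c(r\eta_0,r\eta_1,s)\le r\,\tilde c(\eta_0,\eta_1,s)$.

Put $N^\Pi(t)=\sum_k N_k1_{[\tau_k,\tau_{k+1})}(t)$ and $Y^\Pi=(N^\Pi,Z)$. Given $\alpha>0$ and continuous functions $F,G\ge0$, the problem is to attain
$$v(y)=\sup_{\Pi\in\mathcal A(y)}J(\Pi),\qquad J(\Pi)=\mathbb E^y\Big\{\int_0^\infty e^{-\alpha t}F\big(Y^\Pi(t)\big)dt+\sum_{k\ge1}e^{-\alpha\tau_k}G(C_k)\Big\}.$$
Throughout, a term with the factor $e^{-\alpha\tau}$ is zero on $\{\tau=\infty\}$.

This model is due to Palczewski and Stettner [9]. Their main result, Theorem 5.1, states that $v$ is continuous, that it solves the Bellman equation, and that an optimal strategy exists. They construct an auxiliary strategy through a sequence of implicit equations and derive from it three lemmas on transaction times. They then treat in turn bounded rewards without consumption, bounded rewards with consumption, and unbounded rewards. Regularity of the stopping problems and the dynamic programming arguments are taken from the literature. The later general theorem of Christensen [7, Theorem 2.6] does not cover the model. It assumes a triangle inequality for costs, semicontinuity of the candidate value function and a transversality condition.

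The proof below has no intermediate cases. We keep the idea of [9] of doubling a strategy to count its transactions, but let consumption absorb the surplus, so that no equation has to be solved. We then cap the size of the rewards and the number of transactions at the same level $n$. A single estimate of the resulting loss (Proposition 3.3) gives the convergence of the iteration, the uniform integrability needed for stopping, and transversality. No theorem on continuous time stopping or impulsive control is quoted.

One assertion of [9] has to be corrected. Lemma 3.2 there says that the switching operator preserves continuity. This can fail, and $v$ itself can be discontinuous under all the hypotheses of [9] (Section 5a). We prove the Bellman equation, existence and upper semicontinuity under those hypotheses alone. We prove continuity whenever the switching operator does preserve it. This includes fixed plus proportional costs when $G(0)=0$ and the selling commissions are below 100%.

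The other ingredients have classical sources. Iterated stopping goes back to Bensoussan and Lions [3]. The statements of Section 2 are known in substance: see Mackevičius [8] and Zabczyk [11] for continuity of stopping values and time discretization, Bassan and Ceci [1] for semicontinuous rewards, and Bismut and Skalli [5] for existence. Pennanen and Perkkiö [10] obtain optimal stopping times without Snell envelopes, by weak compactness. We use instead a summation argument of the kind familiar from strongly subadditive capacities. Property (9) below is in the spirit of the stochastic semisolutions of Bayraktar and Sîrbu [2].

## 2. Preliminary results

The uncontrolled process $Y(t)=(\eta,Z(t))$ is Feller on $E$, since products $\varphi(\eta)\psi(z)$ span a dense subspace of $C_0(E)$. Let $P_t$ be its semigroup, $R=\int_0^\infty e^{-\alpha t}P_t\,dt$ its resolvent, and $\mathcal C=C_0(E)+\mathbb R$. We use the following textbook facts about Feller processes (see [6, Chapter I]).

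- $R\mathcal C$ is dense in $\mathcal C$ for the supremum norm.
- $Y$ is strong Markov. If stopping times $\sigma_n$ converge monotonically to $\sigma$, then $Y(\sigma_n)\to Y(\sigma)$ a.s. on $\{\sigma<\infty\}$.
- The first entry time into a Borel set is a stopping time. For each $y$ it is $\mathbb P^y$-a.s. a decreasing limit of entry times into compact subsets of that set.

For Borel functions $f,g\ge0$ let
$$\Phi^y(\tau;f,g)=\mathbb E^y\Big\{\int_0^\tau e^{-\alpha t}f(Y(t))dt+e^{-\alpha\tau}g(Y(\tau))\Big\},\qquad T(f,g)(y)=\sup_\tau\Phi^y(\tau;f,g).$$
By monotone convergence, $T$ commutes with increasing limits of $(f,g)$.

Call a Borel function $u\ge0$ **$f$-excessive** if, for every $y$, all stopping times $\sigma\le\tau$ and every $\mathcal F_\sigma$-measurable portfolio $N$,
$$e^{-\alpha\sigma}u(N,Z(\sigma))\ge\mathbb E^y\Big\{\int_\sigma^\tau e^{-\alpha t}f(N,Z(t))dt+e^{-\alpha\tau}u(N,Z(\tau))\,\Big|\,\mathcal F_\sigma\Big\}.\tag{2}$$
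This property passes to increasing limits and to bounded limits of $(f,u)$.

Call $(f,g)$ **regular** if $Rf<\infty$, $g$ is finite and upper semicontinuous (u.s.c.), and
$$\lim_{H\to\infty}\sup_\tau\mathbb E^ye^{-\alpha\tau}\big(g(Y(\tau))-H\big)^+=0,\qquad y\in E.\tag{3}$$
For such a pair $T(f,g)$ is finite, and
$$\limsup_n\Phi^y(\sigma_n;f,g)\le\Phi^y(\sigma;f,g)\quad\text{whenever }\sigma_n\to\sigma\text{ monotonically}.\tag{4}$$
Indeed, for $g\wedge H$ this is Fatou's lemma, and (3) removes the truncation.

**LEMMA 2.1.** If regular pairs $(f_j,g_j)$ decrease to $(f,g)$, then $T(f_j,g_j)\downarrow T(f,g)$, and the supremum defining $T(f,g)(y)$ is attained.

*Proof.* Fix $y$. Write $\Phi_j=\Phi^y(\,\cdot\,;f_j,g_j)$ and $\bar u=\lim_j\sup\Phi_j\ge T(f,g)(y)$. Choose $\sigma_j$ with $\Phi_j(\sigma_j)\ge\sup\Phi_j-2^{-j}$. For any stopping time $\tau$,
$$\Phi_j(\sigma_j\wedge\tau)=\Phi_j(\tau)+\Phi_j(\sigma_j)-\Phi_j(\sigma_j\vee\tau)\ge\Phi_{j+1}(\tau)-2^{-j}.$$
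Iterating, we obtain
$$\Phi_i(\sigma_j\wedge\dots\wedge\sigma_l)\ge\bar u-2^{1-j},\qquad i\le j\le l.$$
Let $l\to\infty$ and then $j\to\infty$. By (4), the stopping time $\rho=\liminf_j\sigma_j$ satisfies $\Phi_i(\rho)\ge\bar u$ for all $i$. Dominated convergence gives $\Phi^y(\rho;f,g)\ge\bar u$. ■

**LEMMA 2.2.** If $f,g\ge0$ are bounded and u.s.c., then $T(f,g)$ is bounded, u.s.c. and $f$-excessive. If $f,g\ge0$ are lower semicontinuous (l.s.c.), then so is $T(f,g)$.

*Proof.* Suppose first that $f,g\in\mathcal C$, and put $u=T(f,g)$. For $\delta>0$ let $u_\delta\in\mathcal C$ be the fixed point of the contraction
$$w\mapsto g\vee\Big(\int_0^\delta e^{-\alpha r}P_rf\,dr+e^{-\alpha\delta}P_\delta w\Big).$$
The sequence $\int_0^{k\delta}e^{-\alpha t}f(Y(t))dt+e^{-\alpha k\delta}u_\delta(Y(k\delta))$ is a bounded supermartingale, and a martingale until $u_\delta$ first equals $g$. Hence $u_\delta(y)$ is the supremum of $\Phi^y(\tau;f,g)$ over $\tau$ with values in $\{0,\delta,2\delta,\dots,\infty\}$.

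For any $h\in\mathcal C$ we have $\mathbb E^ye^{-\alpha\tau}Rh(Y(\tau))=\mathbb E^y\int_\tau^\infty e^{-\alpha t}h(Y(t))dt$. Rounding an arbitrary $\tau$ up to the grid therefore shows that
$$\|u-u_\delta\|\le\delta\|f-h\|+2\|g-Rh\|.$$
Thus $u_\delta\to u$ uniformly as $\delta\to0$, and $u\in\mathcal C$. Taking $\delta=t/k$ in the supermartingale inequality and letting $k\to\infty$ gives $u\ge\int_0^te^{-\alpha r}P_rf\,dr+e^{-\alpha t}P_tu$. So the expression in braces in (2), with $\tau=\sigma+t$, is a bounded right continuous supermartingale in $t$. Optional sampling gives (2).

Finally, a bounded u.s.c. function is a decreasing limit of functions from $\mathcal C$, so the first assertion follows from Lemma 2.1. A non-negative l.s.c. function is an increasing limit of non-negative functions from $\mathcal C$, which gives the second. ■

**LEMMA 2.3.** Let $(f,g)$ be regular, and let $u=T(f,g)$ be Borel and $f$-excessive. For $\sigma,N$ as in (2) put
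$$D=\inf\{t\ge\sigma:\ u(N,Z(t))=g(N,Z(t))\}.$$
Then (2) is an equality for $\tau=D$, and $u(N,Z(D))=g(N,Z(D))$ a.s. on $\{D<\infty\}$.

*Proof.* By the strong Markov property we may take $\sigma=0$, $N=\eta$. Lemma 2.1, applied to a constant sequence, provides an optimal time $\rho$. Since $g\le u$, every optimal $\rho$ satisfies
$$u(y)=\Phi^y(\rho;f,g)\le\Phi^y(\rho;f,u)\le u(y).$$
So every optimal time has both asserted properties, and in particular $\rho\ge D$.

It remains to see that $D$ is optimal. Let $D_n\downarrow D$ be entry times into compact subsets of $\{u=g\}$. Then $u=g$ at time $\rho\wedge D_n$, and by (2)
$$\Phi^y(\rho\wedge D_n;f,g)=\Phi^y(\rho\wedge D_n;f,u)\ge\Phi^y(\rho;f,u)=u(y).$$
Now apply (4). ■

## 3. The optimization problem

Let $\Gamma(y)$ be the set of transactions available at $y=(\eta,s,x)$:
$$\Gamma(y)=\big\{(\eta_1,\varsigma)\in[0,\infty)^{d+1}:\ \eta_1\cdot s+\varsigma+c(\eta,\eta_1,s)=\eta\cdot s\big\},$$
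and let $E_0=\{y:\Gamma(y)\ne\emptyset\}$. For $u\ge0$ and $n=1,2,\dots,\infty$ put
$$M_nu(y)=\sup\big\{(G(\varsigma)\wedge n)+u(\eta_1,z):\ (\eta_1,\varsigma)\in\Gamma(y)\big\},\qquad y\in E_0,$$
and $M_nu=0$ outside $E_0$. The **switching operator** and the **Bellman operator** of [9] are
$$Mu(\eta,z)=M_\infty u(\eta,z)\vee u(0,z),\qquad\mathcal Gu=T(F,Mu).$$
All these operators are monotone and commute with increasing limits.

**LEMMA 3.1.** If $u\ge0$ is finite and u.s.c., then so are $M_nu$ and $Mu$. The set $E_0$ is closed, and there is a Borel **impulse function** $I$ on $E_0$ such that $I(y)\in\Gamma(y)$ attains $M_nu(y)$.

*Proof.* We use the standard selection theorem [4, Proposition 7.33]: if a function is u.s.c. on a closed subset of $E\times U$, with $U$ compact metrizable, then the projection of that subset on $E$ is closed, the maximum over fibres is u.s.c. on it, and this maximum is attained by a Borel selector. Take $U=[0,\infty]^{d+1}$. The graph of $\Gamma$ is closed in $E\times U$, because $c$ is continuous and $\eta_1\cdot s+\varsigma\le\eta\cdot s$ on the graph. ■

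The hypotheses of [9] are as follows. Write
$$\mathcal W_p(t,y)=\sup_{\Pi\in\mathcal A(y)}\mathbb E^y\big(N^\Pi(t)\cdot S(t)\big)^p.$$

**Assumption UF.** $F(0,z)\le F(\eta,z)$ for all $(\eta,z)\in E$.

**Assumption NUM.** The price $S^1$ is non-decreasing.

**Assumption NFL.** Every point of $E$ has a neighbourhood on which $\mathcal W_1(t,\cdot)$ is bounded for each $t>0$.

**Assumption NFL1.** Every point of $E$ has a neighbourhood on which $\mathcal W_p(t,\cdot)\le\theta e^{\lambda t}$ for all $t\ge0$, with some constants $\theta$, $p>1$ and $\lambda<\alpha$.

**Assumption NFL2.** Every point of $E$ has a neighbourhood on which, for some $q>1$, the following function is bounded:
$$Q_q(y)=\sup_{\Pi\in\mathcal A(y)}\mathbb E^y\Big\{\int_0^\infty e^{-\alpha t}F\big(Y^\Pi(t)\big)^qdt+\sum_{k\ge1}e^{-\alpha\tau_k}G(C_k)^q\Big\}.$$

Let $L(t)=\#\{k\ge1:\tau_k\le t\}$ and $a=K/(1+\beta)$.

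**LEMMA 3.2.** Under NUM, for $y=(\eta,z)$, $\Pi\in\mathcal A(y)$ and $p\ge1$,
$$\mathbb E^yL(t)^p\le a^{-p}\,\mathcal W_p\big(t,(2\eta,z)\big).$$

*Proof.* By monotone convergence we may assume that $\Pi$ makes a bounded number of transactions. Double its portfolios, and at each transaction invest an additional amount $a$ in the first asset:
$$\tilde N_k=2N_k+\sum_{j=1}^k\frac{a}{S^1(\tau_j)}\,(1,0,\dots,0).$$
Applying i), ii) and iii) in this order, we get
$$a+c\big(\tilde N_{k-1},\tilde N_k,S(\tau_k)\big)\le a+K+\beta a+2\tilde c\big(N_{k-1},N_k,S(\tau_k)\big)=2c\big(N_{k-1},N_k,S(\tau_k)\big).$$
So the consumption that (1) assigns to $(\tilde N_k)$ is at least $2C_k\ge0$, and we have a strategy in $\mathcal A(2\eta,z)$. By NUM its wealth at time $t$ is at least $aL(t)$. ■

In particular, under NUM and either NFL or NFL1, every strategy satisfies $\tau_k\to\infty$ a.s.

Suppose that $F$ and $G$ are capped at $n$ and that nothing is counted after the $n$-th transaction. With $F_t=F(Y^\Pi(t))$ and $G_k=G(C_k)$, the strategy $\Pi$ then loses the non-negative amount
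$$\Delta_n=\int_0^\infty e^{-\alpha t}\big(F_t-(F_t\wedge n)1_{t<\tau_n}\big)dt+\sum_{k\ge1}e^{-\alpha\tau_k}\big(G_k-(G_k\wedge n)1_{k\le n}\big).$$

**PROPOSITION 3.3.** Assume NUM, NFL2, and either NFL1, or NFL and $G\equiv0$. Then
$$\varepsilon_n(y):=\sup_{\Pi\in\mathcal A(y)}\mathbb E^y\Delta_n\to0\quad\text{locally uniformly on }E.$$

*Proof.* Let $0<H\le n$. A reward $r>H$ is at most $H^{1-q}r^q$. A reward $r\le H$ is lost only if it comes after the $n$-th transaction. Therefore
$$\mathbb E^y\Delta_n\le H^{1-q}Q_q(y)+H\,\mathbb E^y\Big\{\int_{\tau_n}^\infty e^{-\alpha t}dt+\sum_{k>n}e^{-\alpha\tau_k}\Big\}.\tag{5}$$
The expression in braces equals
$$\int_0^\infty e^{-\alpha t}\big(1_{L(t)\ge n}+\alpha(L(t)-n)^+\big)dt\le(1+\alpha)\,n^{1-p}\int_0^\infty e^{-\alpha t}L(t)^pdt.$$
By Lemma 3.2 and NFL1 its expectation tends to zero, uniformly in $\Pi$ and locally uniformly in $y$.

If $G\equiv0$, the sum in (5) can be omitted. The integral is at most $\alpha^{-1}(L(t)/n+e^{-\alpha t})$ for every $t$, so NFL gives the same conclusion. In both cases let $n\to\infty$ and then $H\to\infty$ in (5). ■

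## 4. The optimal strategy

The following condition is used only for the continuity of $v$.

**Assumption MC.** $Mu$ is continuous for every bounded continuous $u\ge0$.

**THEOREM 4.1.** Assume UF, NUM, NFL1 and NFL2. If $G\equiv0$, NFL may replace NFL1. Then:

a) The value function $v$ is finite and u.s.c., and $v=\mathcal Gv$.

b) Let $\mathcal I=\{y\in E_0:v(y)=Mv(y)\}$, and let $I$ be an impulse function for $M_\infty v$. For every initial state, the stationary Markovian strategy $\Pi^*$ given by
$$\tau_k=\inf\{t\ge\tau_{k-1}:(N_{k-1},Z(t))\in\mathcal I\},\qquad(N_k,C_k)=I\big(N_{k-1},Z(\tau_k)\big)$$
is optimal.

c) If MC also holds, then $v$ is continuous.

**REMARK 4.2.** The bounded cases of [9] (Theorems 4.2 and 4.4) are included, since NFL2 is automatic there. This is clear for $G\equiv0$. Otherwise, Lemma 3.2 and NFL1 bound $\mathbb E^y\sum_ke^{-\alpha\tau_k}=\alpha\int_0^\infty e^{-\alpha t}\mathbb E^yL(t)\,dt$, uniformly in $\Pi$ and locally uniformly in $y$. The strategy in b) is that of [9, Corollary 4.5], written so that it can trade again at once and trades only when a transaction is affordable.

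*Proof of Theorem 4.1.* Define
$$w_0=0,\qquad w_n=T(F\wedge n,\,M_nw_{n-1}).\tag{6}$$
The sequence $(w_n)$ is increasing. By Lemmas 2.2 and 3.1, each $w_n$ is bounded, u.s.c. and $(F\wedge n)$-excessive.

*Step 1: an upper bound for $v$.* Take $\Pi\in\mathcal A(y)$, $1\le k\le n$ and $j=2n-k+1$. Since $j>n$ and $w_j\ge M_jw_{j-1}$, inequality (2) gives
$$\mathbb E^ye^{-\alpha\tau_{k-1}}w_j\big(N_{k-1},Z(\tau_{k-1})\big)\ge\mathbb E^y\Big\{\int_{\tau_{k-1}}^{\tau_k}e^{-\alpha t}(F_t\wedge n)dt+e^{-\alpha\tau_k}\Big((G_k\wedge n)+w_{j-1}\big(N_k,Z(\tau_k)\big)\Big)\Big\}.$$
Summing over $k$ yields $J(\Pi)\le w_{2n}(y)+\mathbb E^y\Delta_n$. Hence
$$v\le w_{2n}+\varepsilon_n.\tag{7}$$

*Step 2: a lower bound for $v$.* Let $u\ge0$ be finite and u.s.c., let $n\le\infty$, and suppose that Lemma 2.3 applies to $u'=T(F\wedge n,M_nu)$. Starting from a portfolio $N$ at a stopping time $\sigma$, make the following **move**. Wait until the first entry time $\tau\ge\sigma$ of $(N,Z(t))$ into $E_0\cap\{u'=M_nu\}$. Then make the transaction $(N',C)$ prescribed by the impulse function for $M_nu$, which is possible because $E_0$ is closed. We claim that
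$$e^{-\alpha\sigma}u'(N,Z(\sigma))\le\mathbb E^y\Big\{\int_\sigma^\tau e^{-\alpha t}F(N,Z(t))dt+e^{-\alpha\tau}\big(G(C)+u(N',Z(\tau))\big)\,\Big|\,\mathcal F_\sigma\Big\}.\tag{8}$$
This follows from the equality in Lemma 2.3 at the time $D\le\tau$. If the state at $D$ lies in $E_0$, then $\tau=D$, and $u'$ there equals $(G(C)\wedge n)+u(N',Z(\tau))$. If it does not, then $u'$ vanishes there, and all later rewards are non-negative.

Now make the moves for $u'=w_n,w_{n-1},\dots,w_1$ in turn, and then stop trading. Call this the **$n$-continuation** from $(\sigma,N)$. Let $V_n$ be the reward it earns from $\sigma$ on, discounted to time $0$. By (8),
$$e^{-\alpha\sigma}w_n(N,Z(\sigma))\le\mathbb E^y\{V_n\mid\mathcal F_\sigma\}.\tag{9}$$
Taking $\sigma=0$ and $N=\eta$ shows that $w_n\le v$.

*Step 3: proof of a) and c).* By Steps 1 and 2 and Proposition 3.3, $w_n\uparrow v$ locally uniformly. So $v$ is finite, u.s.c. and $F$-excessive. Letting $n\to\infty$ in (6) gives $v=T(F,M_\infty v)$.

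The empty portfolio allows no transaction, so UF yields
$$v(0,z)=RF(0,z)\le RF(\eta,z)\le v(\eta,z).$$
Consequently $M_\infty v\le Mv\le v$ on $E$, and $Mv=M_\infty v$ on $E_0$. Therefore
$$v=T(F,M_\infty v)\le\mathcal Gv\le T(F,v)\le v,$$
which proves a).

Under MC, the operator $M$ preserves lower semicontinuity of non-negative functions, because it commutes with increasing limits. By Lemma 2.2 so does $\mathcal G$. Since $w_n\le\mathcal G^n0\le v$, the function $v=\sup_n\mathcal G^n0$ is l.s.c. This proves c).

*Step 4: proof of b).* We first check that $(F,M_\infty v)$ is regular. We have $RF\le v<\infty$, and $M_\infty v\le v$ is u.s.c. So it is enough to verify (3) for $v$.

Consider the strategy that holds $\eta$ until a stopping time $\sigma$ and then follows the $l$-continuation. If $H\ge n/\alpha+n^2$, the definition of $\Delta_n$ gives $V_l\le He^{-\alpha\sigma}+\Delta_n$ for this strategy. By (9),
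$$\mathbb E^ye^{-\alpha\sigma}\big(w_l(Y(\sigma))-H\big)^+\le\varepsilon_n(y).$$
Letting $l\to\infty$ replaces $w_l$ by $v$. As $\sigma$ and $n$ are arbitrary, (3) follows.

Thus (8) holds for the operator $M_\infty$ and $u=u'=v$. The corresponding moves are exactly those of $\Pi^*$. After $n$ of them we obtain
$$v(y)\le J(\Pi^*)+\mathbb E^ye^{-\alpha\tau_n}v\big(N_n,Z(\tau_n)\big).\tag{10}$$
Finally, consider the strategy that makes the first $n$ transactions of $\Pi^*$ and then follows the $l$-continuation from $(\tau_n,N_n)$. For this strategy $V_l\le\Delta_n$. By (9) and monotone convergence as $l\to\infty$, the last term of (10) is at most $\varepsilon_n(y)$, which tends to zero. Hence $J(\Pi^*)=v(y)$. ■

## 5. Examples

Subsection 5a shows that MC cannot be dropped from Theorem 4.1 c). Subsection 5b verifies it for the usual costs.

### 5a. Discontinuous value functions

Let $Z$ be constant in time and $K=1$. Then $Z$ is Feller and NUM holds. Wealth never increases, so NFL and NFL1 hold. The rewards below are bounded and satisfy UF, and NFL2 follows from Remark 4.2. Thus all hypotheses of [9, Theorem 5.1] are met.

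First take $d=1$, $\tilde c\equiv0$, $F\equiv0$ and $G\equiv1$. Each transaction earns one unit of reward and costs one unit of wealth, and all transactions can be made at time $0$. Hence
$$v(\eta,s,x)=\lfloor\eta s\rfloor.$$

Continuity can also fail when $G\equiv0$. Take $d=2$ and, with superscripts denoting coordinates,
$$\tilde c(\eta,\eta_1,s)=(\eta^2-\eta_1^2)^+s^2,\qquad F(\eta,s,x)=(\eta^2\wedge1)(1-\eta^1)^+.$$
Conditions i)–iii) hold. Selling the second asset raises no money, so a transaction is possible exactly when $\eta^1s^1\ge1$. Let $s=(1,1)$ and $\eta=(r,1)$. For $r<1$ we have $v=(1-r)/\alpha$, which tends to $0$ as $r\uparrow1$. For $r=1$ the portfolio can be changed to $(0,1)$ at once, so $v=1/\alpha$.

### 5b. Costs satisfying MC

**PROPOSITION 5.1.** Suppose that $G(0)=0$ and that, for all $\eta$ and $s$, the function $\eta_1\mapsto\eta_1\cdot s+c(\eta,\eta_1,s)$ has no local minimum in $[0,\infty)^d$ except at $0$. Then MC holds.

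*Proof.* Let $u\ge0$ be continuous, and put $b(y,\eta_1)=(\eta-\eta_1)\cdot s-c(\eta,\eta_1,s)$. A transaction $(\eta_1,0)\in\Gamma(y)$ with $\eta_1\ne0$ is a limit of transactions in $\Gamma(y)$ with positive consumption. The transaction $(0,0)$, if available, yields $u(0,z)$. Hence
$$Mu(y)=u(0,z)\vee\sup\big\{G(b(y,\eta_1))+u(\eta_1,z):\ b(y,\eta_1)>0\big\}.$$
For fixed $\eta_1$, the function under the supremum is continuous on the open set $\{y:b(y,\eta_1)>0\}$. So $Mu$ is l.s.c. It is u.s.c. by Lemma 3.1. ■

In particular, consider the fixed plus proportional costs
$$c(\eta,\eta_1,s)=K+\sum_{i=1}^d\Big(\kappa_i(\eta^i-\eta_1^i)^++\kappa_i'(\eta_1^i-\eta^i)^+\Big)s^i,\qquad0\le\kappa_i<1,\quad\kappa_i'\ge0.$$
Here $\eta_1\cdot s+c(\eta,\eta_1,s)$ is strictly increasing in each coordinate of $\eta_1$. If $G(0)=0$, the value function is therefore continuous under the assumptions of Theorem 4.1.
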